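# The Price of Stochastic Smoothing: Sharp Bounds for Smoothing One Sample at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost when a nonsmooth expected loss is smoothed sample by sample rather than as a whole. For max-structured losses on $\mathbb R^d$ with an $m$-dimensional dual variable, we prove that the product of bias and smoothness grows, in the worst case, by a factor of exact order
$$\min\Big\{\frac{m}{\ln(2m)},\ \sqrt{m\ln(2d/m)}\Big\}.$$
Dual smoothing attains the first term and Gaussian perturbation attains the second. The lower bound covers arbitrary convex surrogates, even those designed with full knowledge of the distribution. Consequently, the factor $d^{1/4}$ in the rate of randomized smoothing can be replaced by $(m\ln(2d/m))^{1/4}$. We also give a dimension-free algorithm that builds its smoothing from its own steps.

## 1 Introduction

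Nonsmooth losses such as the hinge and absolute losses enter learning problems inside an expectation. To apply an accelerated method, one replaces this expected loss, or risk, by an $L$-smooth surrogate with uniform error $\delta$. After $T$ iterations from distance $D$, nonsmoothness then contributes an error of order $\sqrt{\delta L}\,D/T$ (Nesterov, 2005; Beck and Teboulle, 2012). A smoothing is therefore judged by the product $\delta L$.

If the risk is $G$-Lipschitz, its Moreau envelope achieves $2\delta L=G^2$. But this envelope is not obtained by averaging surrogates of the individual losses, so a sample does not directly give its gradient. Ouyang and Gray (2012) avoid the difficulty by applying Nesterov's smoothing to each sampled loss. The constant of their algorithm ANSGD involves $\mathbb E\|A_\xi\|^2$, the mean squared norm of a sampled operator. This is of order $dG^2$ already for the absolute loss with Gaussian features.

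In this paper we ask how much of that gap is forced by smoothing inside the expectation. We determine the answer, up to universal constants, for every primal and dual dimension.

To our knowledge, the best earlier guarantee in terms of $G$ is $\delta L=O(\sqrt d\,G^2)$. It comes from the randomized smoothing of Duchi et al. (2012), which Scaman et al. (2018) used under exactly this assumption. Duchi et al. showed that the estimate is tight for their perturbations, which leaves other surrogates open. Better bounds are known under additional assumptions on the features (Even and Massoulié, 2021) or on the subdifferentials (Diakonikolas and Guzmán, 2024).

Two other works are close in aim. Zhang et al. (2010, Sec. 5.6) optimize data-dependent weights in Nesterov's prox-function, and Samakhoana and Grimmer (2025) characterize the optimal smoothings of a single sublinear function. Our upper bounds draw on factorization theory. In particular, the scalar case $m=1$ is a form of the little Grothendieck theorem (see Pisier, 2012), and combining that argument with John's theorem would give $O(m)$. Our contribution is the sharp dependence on $m$ and $d$, with a lower bound against all surrogates.

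### 1.1 The "Price" of Stochastic Smoothing

We minimize $\Phi=f+g$ over $\mathbb R^d$, where $g$ is convex and $L_g$-smooth, $f=\mathbb Ef_\xi$, and
$$f_\xi(x)=\max_{u\in\mathcal U}\big[\langle A_\xi x,u\rangle-Q_\xi(u)\big].\tag{1}$$
Here $\mathcal U\subset\mathbb R^m$ is compact and convex, $Q_\xi$ is continuous and convex, and $\mathbb E\|A_\xi\|$ and $\mathbb E|f_\xi(0)|$ are finite. Norms are Euclidean. We take $m\le d$, since the upper bounds use only $\operatorname{rank}A_\xi\le m$.

We assume that **the risk $f$ is $G$-Lipschitz on $\mathbb R^d$**, with $G>0$. Individual losses may have much larger Lipschitz constants.

A *$(\delta,L)$-stochastic smoothing* is a measurable family of convex functions $\hat f_\xi$ such that
$$f_\xi\le\hat f_\xi\le f_\xi+\delta_\xi,\qquad \mathbb E\delta_\xi\le\delta,\qquad \hat f:=\mathbb E\hat f_\xi\ \text{ has an $L$-Lipschitz gradient.}$$
The *price* $\kappa(m,d)$ is the infimum of all $\kappa$ such that every problem (1) has, for every $\delta>0$, a stochastic smoothing with $2\delta L\le\kappa G^2$. The Moreau envelope of the whole risk corresponds to $\kappa=1$.

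**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $1\le m\le d$,*
$$c\min\Big\{\frac{m}{\ln(2m)},\sqrt{m\ln\frac{2d}m}\Big\}\le\kappa(m,d)\le C\min\Big\{\frac{m}{\ln(2m)},\sqrt{m\ln\frac{2d}m}\Big\}.$$

Section 2 describes the smoothings and the algorithm. Section 3 states the bounds behind Theorem 1 and the resulting convergence rates. Section 4 treats specific losses. Proofs are collected in the appendices.

## 2 Approach

### 2.1 Two Stochastic Smoothing Methods

We measure the nonsmoothness of a sample in direction $v$ by the seminorm
$$w_\xi(v):=\tfrac12\max_{u,u'\in\mathcal U}\langle A_\xi v,u-u'\rangle=\lim_{R\to\infty}\frac{f_\xi(Rv)+f_\xi(-Rv)-2f_\xi(0)}{2R}.$$
By dominated convergence,
$$\mathbb Ew_\xi(v)\le G\|v\|.\tag{2}$$
Curvature involves higher moments than (2) provides. We control them with a version of Nikishin's factorization theorem, whose proof follows the extremal argument of Pisier (1986).

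**Lemma 2.** *For every $\eta>0$ there is a weight $\phi_\xi\ge0$ with $\mathbb E\phi_\xi=G$ such that, for all $v\in\mathbb R^d$ and $\lambda>0$,*
$$\mathbb E\big(w_\xi(v)-\lambda\phi_\xi\big)_+\le\frac{G\|v\|^2}{2\lambda}+\lambda\eta .$$

**Gaussian smoothing.** Throughout, $Z$ is a standard Gaussian vector and $\mathcal X=\{X\succeq0:\operatorname{tr}X=1\}$. Let the rows of $R_\xi$ be an orthonormal basis of the row space of $A_\xi$. Define
$$\Sigma\in\arg\max_{\Sigma'\in I/d+\mathcal X}\mathbb E\big[\phi_\xi\ln\det(R_\xi\Sigma'R_\xi^\top)\big],\qquad \hat f_\xi(x)=\mathbb E_Zf_\xi(x+\gamma\Sigma^{1/2}Z).\tag{3}$$
This choice of covariance is a weighted relative of the radial isotropic position of Forster (2002). The next lemma bounds the curvature left by any Gaussian perturbation, including a degenerate one.

**Lemma 3.** *Fix $\xi$, a measurable subgradient selection $f'_\xi$, and $F\in\mathbb R^{d\times n}$. Put $\tilde f(x)=\mathbb E_Zf_\xi(x+FZ)$ and $p(x)=\mathbb E_Zf'_\xi(x+FZ)$. For all $x,v\in\mathbb R^d$ and $c\in\mathbb R^n$,*
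$$\tilde f(x+v)-\tilde f(x)-\langle p(x),v\rangle\le2w_\xi(v-Fc)+\tfrac12w_\xi(Fc)\|c\|.$$

**Dual smoothing.** The second method is that of Ouyang and Gray, except that the prox-function depends on the sample. Given $u_0\in\mathcal U$ and matrices $H_\xi\succ0$, let $\omega_\xi(u)=\frac12\|H_\xi^{-1/2}A_\xi^\top(u-u_0)\|^2$ and
$$\hat f_\xi(x)=\max_{u\in\mathcal U}\big[\langle A_\xi x,u\rangle-Q_\xi(u)-\gamma\omega_\xi(u)\big]+\gamma\max_{\mathcal U}\omega_\xi.\tag{4}$$

### 2.2 Accelerated SGD with Adapted Smoothing

We use the accelerated stochastic scheme of Lan (2012) with one of two surrogates. Option I uses a fixed smoothing, (3) or (4). Option II perturbs along the algorithm's earlier steps and needs only sample subgradients. Adapting a Gaussian covariance to past steps is familiar from evolution strategies (Hansen and Ostermeier, 2001).

> **Algorithm 1.** Input: $x_0=v_0$, horizon $T$, batch size $b$, and $\theta>0$.
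>
> For $t=1,\dots,T$, with $\alpha_t=2/(t+1)$:
> 1. Set $y_t=(1-\alpha_t)x_{t-1}+\alpha_tv_{t-1}$.
> 2. Option I: $\hat f_t=\hat f$. Option II: $\hat f_t(x)=\mathbb E_Zf\big(x+\alpha_t\sum_{i<t}Z_iz_i\big)$.
> 3. Let $q_t$ be $\nabla g(y_t)$ plus the average of $b$ independent stochastic subgradients of $\hat f_t$ at $y_t$.
> 4. Set $z_t=-(t/\theta)q_t$, $\ v_t=v_{t-1}+z_t$, and $x_t=y_t+\alpha_tz_t$.
>
> Output: $x_T$.

For a Gaussian surrogate, a stochastic subgradient is $f'_\xi$ at the perturbed point, with fresh $\xi$ and $Z$. For (4), it is $A_\xi^\top u$ at a maximizer $u$.

## 3 Price and Convergence Analysis

The following notation is used in this section and in the proofs.

| Symbol | Meaning |
|---|---|
| $x^*$, $D$ | a comparison point, and a positive bound on $\lVert x_0-x^*\rVert$ |
| $p_t$ | conditional mean of a stochastic subgradient in Step 3, so $p_t\in\partial\hat f_t(y_t)$ |
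| $\sigma^2$ | a bound on its conditional variance |
| $\Gamma_t$ | $t(t+1)/2$ |
| $\beta_t$ | $\hat f_t(x^*)-f(x^*)$ |
| $\Delta_t$ | $\hat f_{t+1}(x_t)-\hat f_t(y_t)-\langle p_t,x_t-y_t\rangle$ |

One may take $\sigma^2=\mathbb E\max_{u\in\mathcal U}\|A_\xi^\top u\|^2$ whenever this is finite.

### 3.1 Upper Bounds on the Price

**Theorem 4.** *Take $\eta=mG/(2d)$ in Lemma 2. For every $\gamma>0$, (3) is a $(\delta,L)$-stochastic smoothing with $\delta=\sqrt2\gamma G$ and*
$$2\delta L\le7G^2\sqrt{m\ln(2d/m)}.$$

**Theorem 5.** *There are matrices $H_\xi$ such that, for every $\gamma>0$, (4) is a $(\delta,L)$-stochastic smoothing with $\delta$ proportional to $\gamma$ and*
$$2\delta L\le CG^2\,m/\ln(2m).$$
*If $\mathcal U$ is an ellipsoid centered at $u_0$, the right side can be replaced by $(\pi/2+\epsilon)G^2$ for any $\epsilon>0$.*

Given $G$, the matrices $\Sigma$ and $H_\xi$ depend only on $\mathcal U$ and the operators $A_\xi$ with their distribution. They do not depend on $Q_\xi$ or $g$. For the hinge and absolute losses, unlabeled features therefore determine them.

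### 3.2 A Matching Lower Bound

The lower bound holds even under a weaker notion of bias than the one in our definition.

**Theorem 6.** *Let $h,k\ge1$ be integers with $k\ge\ln h$. There is a problem (1) with finitely many samples, $Q_\xi=0$, $G=12k$, dual dimension at most $2hk^2$ and primal dimension at most $3k^22^h$, with the following property. If $\delta>0$, finite convex functions $\hat f_\xi$ satisfy*
$$\sup_x\mathbb E|\hat f_\xi(x)-f_\xi(x)|\le\delta,$$
*and $\mathbb E\hat f_\xi$ is $L$-smooth, then $2\delta L\ge hk\,G^2/1152$.*

Each sampled loss is the largest of $hk$ blocks, and each block is the $\ell_1$ norm of $k$ random linear forms. The blocks live on $h$ different scales, yet their maximum has mean only $O(k)$ on the unit sphere. An auxiliary variable can select the block containing any prescribed coordinate, in all samples at once. Convexity forces a block to be smoothed in the same way whichever coordinate selects it. The curvatures of all $hk$ blocks therefore add up.

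Theorems 4–6 give Theorem 1 (Appendix F). At $m=d$ the price is $\Theta(\sqrt d)$, so in the worst case no use of structure improves on isotropic random perturbation. As $d\to\infty$ with $m$ fixed, the price saturates at $\Theta(m/\ln(2m))$.

### 3.3 Convergence Rates

Both options are analyzed through one inequality.

**Lemma 7.** *For either option,*
$$\Gamma_T\,\mathbb E[\Phi(x_T)-\Phi(x^*)]\le\frac{\theta D^2}2+\frac{T^3\sigma^2}{b\theta}+\mathbb E\sum_{t=1}^T\Big[\Gamma_t\Delta_t+t\beta_t-\Big(\frac\theta4-L_g\Big)\|z_t\|^2\Big].$$

**Theorem 8.** *Let $\theta_0=\sigma T^{3/2}/(D\sqrt b)$.*

*(a) Run Option I with a smoothing that has $\delta=\sqrt\kappa\,GD/T$ and $L=\kappa G^2/(2\delta)$, and take $\theta=4(L_g+L)+\theta_0$. Then*
$$\mathbb E[\Phi(x_T)-\Phi(x^*)]\le\frac{4L_gD^2}{T^2}+\frac{3\sqrt\kappa\,GD}{T}+\frac{3\sigma D}{\sqrt{bT}}.$$
*By Theorems 4 and 5, $\kappa$ can be taken of the order given in Theorem 1.*

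*(b) Run Option II with $\theta=8L_g+2K/D+\theta_0$, where $K=16TG\sqrt m\log_2(1+T)$. Then*
$$\mathbb E[\Phi(x_T)-\Phi(x^*)]\le\frac{8L_gD^2}{T^2}+\frac{64\sqrt m\log_2(1+T)\,GD}{T}+\frac{3\sigma D}{\sqrt{bT}}.$$

The middle term is $d^{1/4}GD/T$ for isotropic randomized smoothing. In the bound for ANSGD it can be $\sqrt d\,GD/T$ or larger. The noise term keeps its usual form, so the gain is in the number of sequential iterations when batches are large.

Option I exploits knowledge of the distribution, and Option II pays a larger power of $m$ for doing without it. Within a standard class of algorithms, that power is necessary.

Following Scaman et al. (2018), a *span method* maintains a subspace, initially $\{0\}$. In each round, any number of samples each receive a copy of it. Each sample may repeatedly enlarge its copy by a subgradient or proximal point of its own loss, evaluated in that copy. The oracle returns least-norm subgradients. The round ends by taking the span of all copies, and the output must lie in the final subspace. Option II with $g=0$ and $x_0=0$ is a span method.

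**Proposition 9.** *If $d\ge4T$, there is a problem (1) with a minimizer of norm $D$ on which every $T$-round span method has error at least $GD\sqrt{\min\{m,T\}}/(30T)$.*

Thus, for $m\le T$, the middle term of Theorem 8(b) is optimal among span methods up to the logarithm.

## 4 Examples

### 4.1 Hinge Loss and Absolute Loss

For both losses $\mathcal U$ is an interval, so Theorem 5 gives a price of at most $\pi/2$ in every dimension. The surrogate is piecewise quadratic, like those of Ouyang and Gray, but its width $\gamma_\xi$ depends on the sample.

This dependence matters even for normalized data. Let $f_\xi(x)=|s^\top x|$, where $s=\sqrt d\,e_1$ with probability $d^{-1/2}$, and otherwise $s$ is uniform on the sphere of radius $\sqrt d$. The risk is $2$-Lipschitz. Huber smoothing has $2\delta=\mathbb E\gamma_\xi$ and $L=\|\mathbb E[ss^\top/\gamma_\xi]\|$. A common width gives $2\delta L\ge\sqrt d$. Width $\gamma\sqrt d$ on the rare sample and $\gamma$ on the others gives $2\delta L\le4$.

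### 4.2 Multiclass Hinge Loss

Here $f_\xi$ is a maximum of $m$ affine functions and $\mathcal U$ is the simplex. Use log-sum-exp smoothing with temperature $\gamma\psi_\xi$, where
$$\psi_\xi=\phi_\xi+\frac1d\sum_{i=1}^dw_\xi(e_i),\qquad\eta=G/d^2.$$
(If $\psi_\xi=0$, the loss is affine and is left unchanged.) By (2), the bias is at most $2\gamma G\ln m$.

The second derivative along a unit vector $v$ is a variance of the entries of $A_\xi v$ divided by $\gamma\psi_\xi$. It is therefore at most $w_\xi(v)^2/(\gamma\psi_\xi)$. Since $w_\xi(v)\le d\psi_\xi$, applying (2) for $\lambda\le1$ and Lemma 2 for $\lambda>1$ gives
$$\mathbb E\frac{w_\xi(v)^2}{\psi_\xi}=2\int_0^d\mathbb E(w_\xi(v)-\lambda\psi_\xi)_+\,d\lambda\le G(3+\ln d).$$
The price for this loss is thus also at most $4(3+\ln d)\ln m$.

## 5 Conclusions and Future Work

We have determined the cost of moving a smoothing inside an expectation. It is governed mainly by the dual dimension, and suitably adapted dual and Gaussian smoothings together attain it in every regime.

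Theorem 1 concerns smoothings and is not a lower bound for all algorithms. Methods that use more than the smoothness constant can obtain other trade-offs (Bubeck et al., 2019). We have also not shown that the weight $\phi_\xi$ can be computed efficiently. Computing it, or attaining Theorem 8(a) from a small pilot sample, is a natural next step.

## Appendix A. Proof of Lemma 2

For any seminorm $w$ and independent random signs $\epsilon_j$, Jensen's inequality gives
$$\max_jw(v_j)\le\mathbb E_\epsilon w\Big(\sum_j\epsilon_jv_j\Big).\tag{5}$$
Let $\Lambda$ be the supremum of $\mathbb E\max_jw_\xi(v_j)$ over finite families with $\sum_j\|v_j\|^2\le1$. By (5) and (2), $\Lambda\le G$.

Choose a family whose maximum $\phi'_\xi=\max_jw_\xi(v_j)$ has mean at least $\Lambda-\eta$. Adding the vector $v/\lambda$ to this family and rescaling gives
$$\mathbb E\max\{\phi'_\xi,\,w_\xi(v)/\lambda\}\le\Lambda\sqrt{1+\|v\|^2/\lambda^2}\le\Lambda+\frac{G\|v\|^2}{2\lambda^2}.$$
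Subtract $\mathbb E\phi'_\xi$ and multiply by $\lambda$ to obtain the inequality for $\phi'_\xi$. It remains true for the larger weight $\phi_\xi=\phi'_\xi+G-\mathbb E\phi'_\xi$. ∎

## Appendix B. Proof of Lemma 3

Each $p(x)$ is a subgradient of $\tilde f$ at $x$ and lies in $A_\xi^\top\mathcal U$. Hence
$$\tilde f(x+v)-\tilde f(x+Fc)-\langle p(x),v-Fc\rangle\le\langle p(x+v)-p(x),v-Fc\rangle\le2w_\xi(v-Fc).$$

The function $\chi(z)=\langle f'_\xi(x+Fz),Fc\rangle$ takes values in an interval of length $2w_\xi(Fc)$. By Pinsker's inequality, $Z+sc$ and $Z$ are within total variation distance $s\|c\|/2$ for $s\ge0$. Therefore
$$\tilde f(x+Fc)-\tilde f(x)-\langle p(x),Fc\rangle=\int_0^1\mathbb E[\chi(Z+sc)-\chi(Z)]\,ds\le\tfrac12w_\xi(Fc)\|c\|.$$
Adding the two displays proves the lemma. ∎

## Appendix C. Proof of Theorem 4

**Bias.** We have $0\le\frac12[f_\xi(x+z)+f_\xi(x-z)]-f_\xi(x)\le w_\xi(z)$. So we may take $\delta_\xi=\gamma\mathbb E_Zw_\xi(\Sigma^{1/2}Z)$. By (2) and $\operatorname{tr}\Sigma=2$, its mean is at most $\sqrt2\gamma G$.

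**The covariance.** Put $\Pi_\xi=R_\xi^\top(R_\xi\Sigma R_\xi^\top)^{-1}R_\xi$, with $\Pi_\xi=0$ if $A_\xi=0$. The matrix $\Sigma^{1/2}\Pi_\xi\Sigma^{1/2}$ is an orthogonal projection of rank at most $m$. Hence $\operatorname{tr}(\Pi_\xi\Sigma)\le m$ and $\Pi_\xi\preceq\Sigma^{-1}\preceq dI$.

The objective in (3) is smooth near its compact feasible set, with gradient $\bar\Pi=\mathbb E[\phi_\xi\Pi_\xi]$ at $\Sigma$. Fix a unit vector $v$, and write $w=w_\xi(v)$ and $\ell=v^\top\Pi_\xi v\le d$. Optimality of $\Sigma$ against $I/d+vv^\top$ gives
$$\mathbb E[\phi_\xi\ell]=v^\top\bar\Pi v\le\operatorname{tr}\big(\bar\Pi(\Sigma-I/d)\big)\le mG.\tag{6}$$

**Smoothness.** Apply Lemma 3 to the displacement $sv$, with $F=\gamma\Sigma^{1/2}$ and $c=(s/\gamma)\Sigma^{1/2}\Pi_\xi v$. Then $A_\xi Fc=sA_\xi v$ and $\|c\|=|s|\sqrt\ell/\gamma$, so the bound equals $s^2w\sqrt\ell/(2\gamma)$. Thus $\hat f$ is $L$-smooth with $\gamma L=\sup_{\|v\|=1}\mathbb E[w\sqrt\ell]$.

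For $a,r>0$ we have $w\le ar\phi_\xi+(w-ar\phi_\xi)_+$. By (2), Lemma 2 and (6),
$$\begin{aligned}\mathbb E[w\sqrt\ell]&\le\sqrt m\,G+\int_{\sqrt m}^{\sqrt d}\mathbb E\big[w\mathbf 1\{\sqrt\ell>r\}\big]dr\\&\le\sqrt m\,G+\int_{\sqrt m}^{\sqrt d}\Big(ar\,\mathbb E\big[\phi_\xi\mathbf 1\{\sqrt\ell>r\}\big]+\frac G{2ar}+ar\eta\Big)dr\\&\le\sqrt m\,G+\frac{amG}2+\frac{G\ln(d/m)}{4a}+\frac{a\eta d}2.\end{aligned}$$
With $a=\sqrt{\ln(2d/m)/m}$ and $\eta=mG/(2d)$, this is at most $(1+1/\sqrt{\ln2})\,G\sqrt{m\ln(2d/m)}$. Finally, $2\sqrt2(1+1/\sqrt{\ln2})<7$. ∎

## Appendix D. Proof of Theorem 5

**An ellipsoid for one seminorm.** Let $w$ be a seminorm whose kernel has codimension at most $m$, and let $W=\mathbb Ew(Z)$. We claim that some $M\succeq0$ satisfies
$$w(z)^2\le z^\top Mz\ \text{ for all }z,\qquad\operatorname{tr}M\le\rho W^2,\qquad\rho=C'm/\ln(2m),\tag{7}$$
where $C'$ is universal.

We use the greedy basis of Dvoretzky and Rogers (1950). Let $E$ be the orthogonal complement of the kernel. Choose an orthonormal basis $e_1,e_2,\dots$ of $E$ in which each $e_i$ maximizes $w$ among unit vectors orthogonal to its predecessors. Put $r_i=w(e_i)$, with $r_i=0$ for $i>\dim E$. By (5),
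$$W\ge r_j\,\mathbb E\max_{i\le j}|Z_i|\ge c'r_j\sqrt{\ln(2j)}\quad\text{for every }j,$$
with $c'>0$ universal.

Take $j=\lceil\sqrt m\rceil$, and let $P$ project onto the span of the $e_i$ with $i<j$. Then $w(z)\le r_1\|Pz\|+r_j\|P_Ez\|$. So $M=2r_1^2P+2r_j^2P_E$ dominates $w^2$, and its trace is $O\big(W^2(\sqrt m+m/\ln(2m))\big)$. This proves (7).

If $\mathcal U$ is an ellipsoid, the seminorms below have the form $w(z)^2=z^\top Mz$. Jensen's inequality in an eigenbasis of $M$ gives $W\ge\sqrt{(2/\pi)\operatorname{tr}M}$. In that case (7) holds with $\rho=\pi/2$.

**Combining the samples.** Consider all integrable families $a_\xi>0$, $H_\xi\succ0$ such that
$$w_\xi(v)^2\le a_\xi\,v^\top H_\xi v\quad\text{for all }v.\tag{8}$$
Let $\mathcal S$ be the set of their means $(a,H)$. It is convex because the geometric mean is concave.

Fix $\eta\in(0,1)$ and a positive definite $X\in\mathcal X$. Applying (7) to $z\mapsto w_\xi(X^{1/2}z)$ gives $M_\xi\succ0$ with
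$$w_\xi(v)^2\le v^\top M_\xi v,\qquad\sqrt{\operatorname{tr}(M_\xi X)}\le\sqrt\rho\,\mathbb E_Zw_\xi(X^{1/2}Z)+\eta.$$
For measurability, take the first such matrix in an enumeration of the rational positive definite matrices. Set $a_\xi=\sqrt{\operatorname{tr}(M_\xi X)}$ and $H_\xi=M_\xi/a_\xi$. This family is integrable and satisfies (8), and (2) gives
$$a+\operatorname{tr}(HX)\le2\sqrt\rho\,G+2\eta.$$

Apply the minimax theorem to this biaffine function on $\mathcal S$ and the compact convex set $(1-\eta)\mathcal X+\eta I/d$. We obtain a single pair $(a,H)\in\mathcal S$ with
$$a+(1-\eta)\|H\|\le2\sqrt\rho\,G+3\eta.$$
For small $\eta$, the arithmetic–geometric mean inequality gives $a\|H\|\le(\rho+\epsilon)G^2$.

**The smoothing.** Use the corresponding $H_\xi$ in (4). By (8), $\omega_\xi\le2a_\xi$ on $\mathcal U$. If $u_0$ is a center of symmetry, then $\omega_\xi\le a_\xi/2$. So we may take $\delta=2\gamma a$ or $\delta=\gamma a/2$, respectively.

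The conjugate of $\hat f_\xi$ is $\gamma$-strongly convex in the norm $\|H_\xi^{-1/2}\cdot\|$. The Bregman divergence of $\hat f_\xi$ over a displacement $v$ is therefore at most $v^\top H_\xi v/(2\gamma)$. Hence $L=\|H\|/\gamma$ is valid, and both claims follow. ∎

## Appendix E. Proof of Theorem 6

**Construction.** There are $h$ levels $l=0,\dots,h-1$. Each level has $k$ blocks, and each block has $k$ cells. Let $n=k^2(2^h-1)$.

A sample $\xi$ places each index $j\in\{1,\dots,n\}$ independently into one cell, choosing any given level-$l$ cell with probability $2^l/n$. It also gives $j$ an independent random sign $\epsilon_j$. Write $B(j)$ for the block containing $j$, and $l(j)$ for its level. This is a multiscale version of CountSketch (Charikar et al., 2002).

For a level-$l$ cell $S$ and a block $B$, put
$$s_S=\sqrt{n2^{-l}}\sum_{j\in S}\epsilon_je_j,\qquad N_B(x)=\sum_{S\in B}|\langle s_S,x\rangle|,\qquad t_B=\frac{e_B+\sum_{j\in B}e_j}{\sqrt{n+1}}.$$
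Here $s_S\in\mathbb R^n$, while $t_B\in\mathbb R^{n+hk}$ has one extra coordinate for each block. The loss is
$$f_\xi(x,y)=\max_B\big[N_B(x)+\langle t_B,y\rangle\big].$$

This has the form (1). The operator $A_\xi$ lists all $\langle s_S,x\rangle$ and $\langle t_B,y\rangle$. The set $\mathcal U$ is the convex hull of the points $(u,e_B)$, where $u$ has entries in $[-1,1]$ and is supported on the cells of $B$. The dual dimension is $hk^2+hk\le2hk^2$, and the primal dimension is $2n+hk\le3n$.

**Step 1: the risk is $12k$-Lipschitz.** Since $f$ is sublinear and $\|t_B\|\le1$, it suffices to prove that $\mathbb E\max_BN_B(x)\le11k$ for $\|x\|=1$.

Put $Y_j=\sqrt n|x_j|$ and $E_j=2^{-l(j)/2}Y_j$. Then $\sum_jY_j^2=n$, each $\langle s_S,x\rangle$ is a randomly signed sum of the $E_j$ with $j\in S$, and
$$\sum_j\mathbb E\big[E_j^2\mathbf 1\{j\in B\}\big]=k\quad\text{for every block }B.\tag{9}$$
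We split the entries by size and use the triangle inequality.

*Entries $E_j\le1$.* Let $N'_B$ be $N_B(x)$ computed from these entries only. Sum over the $2^k$ sign patterns of the cells, and use (9) with $\cosh z\le1+z^2$ for $|z|\le1$:
$$\mathbb Ee^{N'_B}\le2^k\prod_j\mathbb E\cosh\big(E_j\mathbf 1\{j\in B,\ E_j\le1\}\big)\le(2e)^k.$$
Hence $\mathbb E\max_BN'_B\le\ln(hk)+k\ln(2e)\le4k$.

*Entries $E_j>k$.* Their total over all blocks has mean
$$\frac{k^2}n\sum_jY_j\sum_{l:\,2^{l/2}<Y_j/k}2^{l/2}\le\frac{k}{1-2^{-1/2}}\le4k.$$

*Entries $1<E_j\le k$.* Let $X_{jB}=E_j\mathbf 1\{j\in B,\ 1<E_j\le k\}$ and $T_B=\sum_jX_{jB}$. By (9), $\mathbb ET_B\le k$. For a level-$l$ block, $\operatorname{Var}T_B\le k\pi_l$, where
$$\pi_l=\frac1n\sum_jY_j^2\,\mathbf 1\{Y_j^2/k^2\le2^l<Y_j^2\}.$$
We have $\pi_l\le1$ and $\sum_l\pi_l\le1+2\log_2k\le2k$. Thus $\sum_B(\operatorname{Var}T_B)^2\le2k^4$. Also,
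$$\sum_{B,j}\mathbb EX_{jB}^4\le\frac{k^2}n\sum_jY_j^4\sum_{l:\,2^l\ge Y_j^2/k^2}2^{-l}\le2k^4.$$
For fixed $B$, the $X_{jB}$ are independent and nonnegative, so
$$\mathbb E(T_B-\mathbb ET_B)^4\le3(\operatorname{Var}T_B)^2+2\sum_j\mathbb EX_{jB}^4.$$
The sum of these fourth moments over $B$ is at most $10k^4$. Therefore $\mathbb E\max_BT_B\le k+10^{1/4}k\le3k$.

The three contributions add to at most $11k$.

**Step 2: each block has a single surrogate.** The loss $f_\xi$ is the support function of
$$\mathcal K=\operatorname{conv}\bigcup_B\mathcal K_B,\qquad\mathcal K_B=\Big(\sum_{S\in B}[-s_S,s_S]\Big)\times\{t_B\}.$$
There are finitely many samples, so each $\hat f_\xi-f_\xi$ is bounded. The conjugate $\hat f_\xi^*$ is therefore lower semicontinuous, bounded on $\mathcal K$, and infinite elsewhere. Define
$$\hat N_B(x)=\max_{(p,t)\in\mathcal K_B}\big[\langle p,x\rangle-\hat f^*_\xi(p,t)\big].$$
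This function depends only on the coordinates $x_j$ with $j\in B$.

Let $e$ be either $e_B$ or some $e_j$ with $j\in B$. The functional $(p,t)\mapsto\langle t,e\rangle$ attains its maximum $(n+1)^{-1/2}$ over $\mathcal K$ exactly on $\mathcal K_B$. By compactness and semicontinuity,
$$\lim_{R\to\infty}\Big[\hat f_\xi(x,Re)-\frac R{\sqrt{n+1}}\Big]=\hat N_B(x).$$
The corresponding limit for $f_\xi$ is $N_B(x)$.

Taking $e=e_B$ gives
$$\mathbb E|\hat N_B(x)-N_B(x)|\le\delta\quad\text{for all }x\text{ and }B.\tag{10}$$
Taking $e=e_j$ shows that $\Psi_j=\mathbb E_\xi\hat N_{B(j)}$ is a pointwise limit of $L$-smooth functions. Hence
$$\tfrac12[\Psi_j(x+v)+\Psi_j(x-v)]-\Psi_j(x)\le\tfrac L2\|v\|^2.\tag{11}$$

**Step 3: adding the blocks.** Let $x$ have independent uniform coordinates $\pm\tau/\sqrt n$, independent of $\xi$. Let $x_{\le j}$ keep its first $j$ coordinates and set the others to zero. Changing coordinate $j$ affects only $\hat N_{B(j)}$. Averaging over the sign of $x_j$ and using (11),
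$$\sum_B\mathbb E\big[\hat N_B(x)-\hat N_B(0)\big]=\sum_{j=1}^n\mathbb E\big[\Psi_j(x_{\le j})-\Psi_j(x_{\le j-1})\big]\le\frac{L\tau^2}2.$$

For a level-$l$ cell, $W=\langle s_S,x\rangle/\tau$ has $\mathbb EW^2=1$ and $\mathbb EW^4\le3+2^{-l}\le4$. Hölder's inequality gives $\mathbb E|W|\ge1/2$, so $\mathbb EN_B(x)\ge\tau k/2$. With (10) we obtain
$$hk\,(\tau k/2-2\delta)\le L\tau^2/2.$$
The choice $\tau=8\delta/k$ yields $2\delta L\ge hk^3/8=hk\,G^2/1152$. ∎

## Appendix F. Proof of Theorem 1

Theorems 4 and 5 give the upper bound.

For the deterministic loss $|x_1|$, any $(\delta,L)$-smoothing satisfies $\tau-\delta\le L\tau^2/2$ for all $\tau>0$. Taking $\tau=2\delta$ shows $\kappa(m,d)\ge1$. This proves the lower bound for bounded $m$.

For $m\ge3$ with $m\ge32\ln^2m$, take
$$h=\Big\lfloor\min\Big\{\log_2\frac{2d}m,\ \frac m{32\ln^2m}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\sqrt{\frac m{8h}}\Big\rfloor.$$
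Then $h\ge1$ and $k\ge\ln m\ge\ln h$. Moreover, $2hk^2\le m$ and $3k^22^h\le d$. After padding with zero rows and columns, Theorem 6 gives $\kappa(m,d)\ge hk/1152$. Since $hk\ge\sqrt{mh/32}$, this is the claimed order. ∎

## Appendix G. Proofs of Lemma 7 and Theorem 8

**Lemma 7.** Put $\Phi_t=\hat f_t+g$ and $\bar q_t=p_t+\nabla g(y_t)$. By the definition of $\Delta_t$ and the smoothness of $g$,
$$\Phi_{t+1}(x_t)\le\Phi_t(y_t)+\langle\bar q_t,x_t-y_t\rangle+\Delta_t+\tfrac12L_g\alpha_t^2\|z_t\|^2.$$
We have $\Gamma_tx_t=\Gamma_{t-1}x_{t-1}+tv_t$ and $\Gamma_t\alpha_t^2\le2$. Convexity then gives
$$\Gamma_t\Phi_{t+1}(x_t)\le\Gamma_{t-1}\Phi_t(x_{t-1})+t\Phi_t(x^*)+t\langle\bar q_t,v_t-x^*\rangle+\Gamma_t\Delta_t+L_g\|z_t\|^2.$$
The inner product splits into two parts:
$$t\langle q_t,v_t-x^*\rangle=\tfrac\theta2\big(\|v_{t-1}-x^*\|^2-\|v_t-x^*\|^2-\|z_t\|^2\big),$$
$$t\langle\bar q_t-q_t,v_t-x^*\rangle\le t\langle\bar q_t-q_t,v_{t-1}-x^*\rangle+\tfrac{t^2}\theta\|\bar q_t-q_t\|^2+\tfrac\theta4\|z_t\|^2.$$
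The first term on the last right side has mean zero. Sum over $t$, take expectations, and use $\Phi_{T+1}\ge\Phi$. ∎

**Theorem 8(a).** Here $\Gamma_t\Delta_t\le L\|z_t\|^2$ and $\beta_t\le\delta$. Since $\Gamma_T\ge T^2/2$, Lemma 7 bounds the error by
$$\frac{4(L_g+L)D^2}{T^2}+\delta+\frac{3\sigma D}{\sqrt{bT}}.$$
Substitute the values of $\delta$ and $L$. ∎

**Theorem 8(b).** Fix a trajectory. Put $F_t=[z_1,\dots,z_t]$, $S^2=\sum_t\|z_t\|^2$ and $\nu=\log_2(1+T)$. Below, $\xi$ is a fresh sample. We prove the pathwise bound
$$\sum_{t=1}^T(\Gamma_t\Delta_t+t\beta_t)\le KS.\tag{12}$$
Since $\beta_t\le\alpha_tGS$, the bias terms contribute at most $2TGS$.

*One step.* The map $\alpha\mapsto\mathbb E_Zf(x+\alpha F_tZ)$ is even and convex, and $\alpha_{t+1}\le\alpha_t$. Hence
$$\hat f_{t+1}(x_t)\le\mathbb E_\zeta\hat f_t\big(y_t+\alpha_t(1+\zeta)z_t\big),\qquad\zeta\sim N(0,1).$$
Apply Lemma 3 with the matrix $\alpha_tF_{t-1}$ and the coefficient vector $(1+\zeta)c$. Since $\mathbb E(1+\zeta)^2=2$, we get $\Delta_t\le\alpha_t\mathbb E_\xi r_{t,\xi}$, where
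$$r_{t,\xi}=\inf_c\big[3w_\xi(z_t-F_{t-1}c)+w_\xi(F_{t-1}c)\|c\|\big].$$

*One sample.* Let $V_\xi^2=\sum_tw_\xi(z_t)^2$ and $a_t=A_\xi z_t$. On the span of $a_1,\dots,a_T$, define
$$M_t=\sum_{i\le t}a_ia_i^\top+\frac1T\sum_{i\le T}a_ia_i^\top,\qquad\ell_t=a_t^\top M_{t-1}^{-1}a_t.$$
The elliptical potential argument (e.g., Abbasi-Yadkori et al., 2011) gives
$$\sum_t\min\{1,\ell_t\}\le\sum_t\log_2(1+\ell_t)=\log_2\frac{\det M_T}{\det M_0}\le m\nu.$$

If $\ell_t>1$, take $c=0$. Otherwise let $c_i=a_i^\top M_{t-1}^{-1}a_t$ for $i\le T$, so that
$$a_t=\sum_{i<t}c_ia_i+\frac1T\sum_{i\le T}c_ia_i,\qquad\ell_t=\sum_{i<t}c_i^2+\frac1T\sum_{i\le T}c_i^2.$$
The seminorm $w_\xi(v)$ depends only on $A_\xi v$. So $c=(c_i)_{i<t}$ satisfies $\|c\|\le\sqrt{\ell_t}$ and $w_\xi(z_t-F_{t-1}c)\le V_\xi\sqrt{\ell_t/T}$. In both cases,
$$r_{t,\xi}\le\big(3w_\xi(z_t)+4V_\xi/\sqrt T\big)\sqrt{\min\{1,\ell_t\}}.$$
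By Cauchy–Schwarz, $\sum_tr_{t,\xi}\le7V_\xi\sqrt{m\nu}$.

*Averaging over samples.* We claim that $\mathbb E_\xi V_\xi\le2GS\sqrt\nu$. By homogeneity assume $S=1$, and write $w_t=w_\xi(z_t)$. With $\phi$ from Lemma 2 and the convention $0/0=0$,
$$V_\xi\le\sum_t(w_t-\phi)_++\Big(\sum_t\min\{w_t,\phi\}^2\Big)^{1/2},\qquad\frac{\min\{w_t,\phi\}^2}\phi\le2\int_0^1(w_t-\lambda\phi)_+\,d\lambda.$$
Use (2) for $\lambda\le\|z_t\|$ and Lemma 2 for larger $\lambda$. Since a distribution on $T$ points has entropy at most $\ln T$,
$$\sum_t\mathbb E\frac{\min\{w_t,\phi\}^2}\phi\le G\sum_t\|z_t\|^2\Big(2+\ln\frac1{\|z_t\|}\Big)+T\eta\le G\Big(2+\frac{\ln T}2\Big)+T\eta.$$
Also $\sum_t\mathbb E(w_t-\phi)_+\le G/2+T\eta$. Apply Cauchy–Schwarz with $\mathbb E\phi=G$, and let $\eta\to0$. This gives
$$\mathbb E_\xi V_\xi\le G\Big(\tfrac12+\sqrt{2+\tfrac12\ln T}\Big)\le2G\sqrt\nu,$$
as claimed.

*Conclusion.* Since $\Gamma_t\alpha_t=t\le T$, we have $\sum_t\Gamma_t\Delta_t\le14TG\sqrt m\,\nu S$, which proves (12). As $\theta\ge8L_g$, the sum in Lemma 7 is at most
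$$KS-\theta S^2/8\le2K^2/\theta\le KD.$$
Therefore $\Gamma_T\mathbb E[\Phi(x_T)-\Phi(x^*)]\le4L_gD^2+2KD+\frac32\sigma DT^{3/2}/\sqrt b$. Divide by $\Gamma_T\ge T^2/2$. ∎

## Appendix H. Proof of Proposition 9

We randomize a chain of the kind used by Arjevani and Shamir (2015) and Woodworth and Srebro (2016). Let $q=2\min\{m,T\}$, and let $N=qJ$ be the least multiple of $q$ exceeding $2T$. Then $N\le4T$.

Define the links $r_i(x)=x^{(i-1)}-x^{(i)}$ for $i\le N$, where $x^{(0)}:=D/\sqrt N$ is a constant. Split them into $J$ consecutive segments of length $q$, and split each segment into consecutive pairs. A sample picks a uniform segment and keeps one link from each of its pairs, independently and uniformly.

Let $f_\xi$ be the largest prefix sum of the kept links, including the empty sum. This has the form (1) with $\mathcal U=\{1\ge u_1\ge\dots\ge u_{q/2}\ge0\}$.

**Lipschitz constant.** For a displacement $v$, put $v^{(0)}=0$ and $\rho_i=v^{(i-1)}-v^{(i)}$. Let $v_I$ collect the coordinates touched by segment $I$. A prefix sum changes by half a telescoping sum plus half a martingale with increments $\pm(\rho_{2i-1}-\rho_{2i})$.

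The telescoping sum has magnitude at most $\sqrt2\|v_I\|$, and the martingale has variance at most $8\|v_I\|^2$. By Doob's inequality, the largest change has mean at most $\frac52\sqrt2\|v_I\|$. Since $J^{-1}\sum_I\|v_I\|\le\sqrt{2/J}\|v\|$, we may take $G=5/\sqrt J$.

**Progress per round.** Let $P_j$ project onto $E_j=\operatorname{span}(e_1,\dots,e_j)$. If link $j+1$ is not kept, every prefix sum at $P_jx$ is also a prefix sum at $x$. Hence $f_\xi(P_jx)\le f_\xi(x)$.

It follows that the proximal maps of $f_\xi$ preserve $E_j$. The least-norm subgradient at $x\in E_j$ equals $\lim_{\lambda\downarrow0}(x-\operatorname{prox}_{\lambda f_\xi}x)/\lambda$, so it also lies in $E_j$. No three consecutive links are kept. Each round therefore adds at most two coordinates, and the output has $x^{(N)}=0$.

**The gap.** The risk is nonnegative. It vanishes at the point whose $N$ coordinates all equal $D/\sqrt N$, which has norm $D$. Each link is kept with probability $1/(2J)$, so at the output
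$$f(x)\ge\frac1{2J}\sum_{i=1}^Nr_i(x)=\frac D{2J\sqrt N}=\frac{GD\sqrt q}{10N}\ge\frac{GD\sqrt{\min\{m,T\}}}{30T}.\qquad∎$$
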